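# Nearly Optimal Backup Orders for Value Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely the best order of backups for value iteration can be approximated. Let $T$ be the least number of backups with which any order recovers half of a policy's value at every state, where rewards are positive. For every fixed $\varepsilon>0$, we give a deterministic algorithm that finds an order of length $O(T^{1+\varepsilon})$ in time quasi-polynomial in $T$. Nothing is assumed about the transition structure. The bound extends, with a logarithmic factor for precision, to solving MDPs with a unique optimal policy. We also prove that the bound is close to best possible. Unless NP has quasi-polynomial algorithms, no quasi-polynomial algorithm achieves length $T\cdot2^{(\log T)^\beta}$ for any $\beta<1$, even when the optimal policy is known. To our knowledge, the best previous guarantee of this kind was the quadratic one given by round-robin passes.

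## 1. INTRODUCTION

Value iteration solves a Markov decision process (MDP) through backups, each of which recomputes the value of one state from the values of its successors. Any order that keeps returning to every state converges, but some orders converge far sooner than others. Many methods have therefore been proposed for deciding which state to back up next.

One of these is the Reverse Value Iteration of Zang, Irani and Isbell [17], which moves outward from the terminal states. They report large savings on nearly deterministic problems and much smaller savings on highly stochastic ones. In explaining this, they suggest that advance knowledge of the optimal paths would allow the best ordering to be computed.

That is so when the optimal policy has no cycles, since one backup per state then suffices. With cycles, states must be backed up repeatedly, at different frequencies and in a suitable interleaving. It is then unclear whether one can come anywhere near the best order, even with the solution of the MDP in hand. If the best order has length $T$, round-robin passes need at most $T^2$ backups, and we know of no better general guarantee.

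In this paper we show that the exponent 2 can be lowered to $1+\varepsilon$ for every $\varepsilon>0$ (Theorems 2 and 3). This follows from a stronger fact: a single computable order, of length about $b^{1+\varepsilon}$, does nearly as well as each order of length $b$ (Theorem 1). We also show that the remaining overhead cannot be made constant, polylogarithmic, or even $2^{(\log T)^{0.99}}$, under a standard complexity assumption (Theorem 5). These results concern the length of the order. Our procedure for finding it is not practical.

We begin with related work and a formal statement of the problem. We then describe the algorithm and prove its guarantee. Its running time and the lower bound come next, followed by a discussion of what the results leave open.

## 2. RELATED WORK

Prioritized sweeping [14], prioritized and partitioned solvers [16], and topological value iteration [7] order backups using residuals or graph structure. For linear systems, Dayar [8] studies state orderings for Gauss–Seidel, and Frommer and Szyld [10] bound the convergence of greedy and randomized orders. These works do not compare against the best order on an arbitrary cyclic instance.

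Three papers are closer to ours. Greenberg and Vanderbei [11] interpret Gauss–Seidel probabilistically and derive an ordering heuristic. Our token model is an interpretation of the same kind. Florescu, Peres and Rácz [9] ask how many single-vertex topplings are needed to move a constant amount of mass out of a ball. This is essentially our problem with one starting state, and they obtain sharp bounds on lattices, trees and other families. Avrachenkov, Brown and Litvak [2] formulate optimal scheduling for a related Markov chain solver as a dynamic program with exponentially many actions, and solve small models numerically.

Our proofs borrow several tools. Recursing on the ratio of benefit to cost, while guessing intermediate points of an optimal solution, comes from recursive greedy algorithms [5], [6]. The difficulty here is that an intermediate point is an entire value function. We compress it using the sparse covers of Awerbuch and Peleg [3] and an entropy argument of the kind used for harmonic functions [4]. The lower bound uses the link between supersequences of two-letter words and covering problems [15]. It amplifies a gap by self-composition, as in [12], [13].

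## 3. PROBLEM STATEMENT AND NOTATION

An MDP has a set $S$ of $n$ non-terminal states and a terminal state $\dagger$ of value zero. The discount is $\gamma<1$. As in [17], the rewards $r(s,a)$ are positive and values start at zero. A backup of $s$ performs

$$V(s)\leftarrow\max_a\Big(r(s,a)+\gamma\sum_{s'}\Pr(s'|s,a)V(s')\Big).$$

Let $\mathrm{OPT}(\delta)$ be the least number of backups after which $\|V^*-V\|_\infty\le\delta$.

A *chain* is a substochastic matrix $P$ on $S$, whose missing mass goes to the absorbing state $\dagger$. A *schedule* is a finite word $\sigma$ over $S$. A token follows a trajectory $X_0,X_1,\dots$ of the chain while $\sigma$ is read from left to right. It takes its next step whenever the letter being read equals its position.

Let $D_\sigma$ be the number of steps taken, with $D_\sigma=\infty$ and $X_\infty=\dagger$ if the token reaches $\dagger$. In that case $\sigma$ *finishes* the trajectory. This happens exactly when the non-terminal states of the trajectory form a subsequence of $\sigma$. Put

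$$x_\sigma(v)=\Pr\nolimits_v(D_\sigma=\infty),\qquad T=T(P)=\min\{|\sigma|:x_\sigma(v)\ge\tfrac12\text{ for all }v\}.$$

Every state must occur in such a schedule, so $T\ge n$.

For a nonnegative measure $m$, write $|m|$ for its total mass and $m\sigma$ for the measure after running $\sigma$. Write $\Pr_m=\sum_vm(v)\Pr_v$, $\langle m,f\rangle=\sum_vm(v)f(v)$ and $\sigma f(v)=E_vf(X_{D_\sigma})$. We use three facts throughout.

- If $\sigma$ is a subsequence of $\rho$, then $D_\sigma\le D_\rho$.
- A fixed schedule halts the token at a stopping time, so the strong Markov property applies there.
- If $\sigma$ finishes a trajectory, it finishes every suffix. Hence $x_\sigma(X_t)$ is a submartingale, and $\rho x_\sigma\ge x_\sigma$ for all $\rho$.

Suppose the MDP has a unique optimal policy $\pi^*$. We associate with it the chain

$$P(s,s')=\gamma\Pr(s'|s,\pi^*(s))\,V^*(s')/V^*(s).$$

Let $V_{\min}$ and $V_{\max}$ be the extreme values of $V^*$ on $S$. Let $g$ be the least value of $V^*(s)-Q^*(s,a)$ over suboptimal actions, where $Q^*$ is the optimal action-value function. Put $c=\min(1,g/V_{\max})$. Evaluating a fixed policy is the case of one action, where $c=1$.

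**LEMMA 1.** *Let $V_\sigma$ be the result of backing up the letters of $\sigma$ from right to left. Then, pointwise on $S$,*

$$cV^*(1-x_\sigma)\le V^*-V_\sigma\le V^*(1-x_\sigma).$$

PROOF. Prefixing $s$ to $\sigma$ replaces $x_\sigma(s)$ by $E_sx_\sigma(X_1)$ and changes nothing else. So backups that use only $\pi^*$ produce $V^*x_\sigma$. Full backups produce at least this much, which gives the upper bound.

The lower bound follows by induction on $|\sigma|$. A backup that selects $\pi^*(s)$ preserves it by linearity. A backup that selects another action leaves an error of at least $g\ge cV_{\max}$. □

In particular, for a fixed policy, $T$ is exactly the number of backups needed to recover half of its value everywhere.

## 4. THE SCHEDULING ALGORITHM

Consider a corridor of $n$ states that ends in a two-state loop, which the token leaves with probability $1/n$ per lap. A good schedule traverses the corridor once and the loop $O(n)$ times. Repeating any fixed permutation of the states takes $\Omega(n^2)$ letters. In a general chain, loops overlap and nest at many scales, and no decomposition is given to us.

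Our plan is to imitate an unknown good schedule $\sigma$. We cut it into $k$ blocks and imitate each block recursively. To do so we must know which tokens currently need that block. We will show that a table of polylogarithmic size supplies this information, provided we insert some additional short schedules. The table is small enough to guess.

Assume that $1/\varepsilon$ is an integer, and fix a largest budget $b_0$. Put $N=nb_0$ and $L=\lceil\log_2N\rceil+2$. Let $\omega$ consist of $b_0$ round-robin passes. It has length $N$ and contains every schedule of length at most $b_0$ as a subsequence. With $C_0$ a sufficiently large absolute integer, set

$$R=4000L^2,\qquad k=(C_0L^8)^{1/\varepsilon},\qquad \eta=\frac1{2000kR},$$

$$J=\eta^{-9/\varepsilon},\qquad I=J\eta^{-9},\qquad Q=(I\eta^{-9})^{1/\varepsilon}.$$

A *scale* is a power of two from 1 to $\tau_{\max}$, the least power of two that is at least $b_0$. There are at most $L$ scales. For a scale $\tau$, let $\xi_\tau$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $\tau$. The finishing probability in the chain $(1-1/\tau)P$ is

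$$x^\tau_\sigma(v)=\Pr\nolimits_v(D_\sigma\ge\xi_\tau).$$

The main procedure is Find$(P,\nu,b,\lambda)$. Its arguments are a chain, a measure on $S$, an integer budget $1\le b\le b_0$, and $\lambda>0$. It either fails or returns a schedule $\rho$ and a set $G'$ such that

$$\nu(G')>0,\qquad x_\rho\ge\tfrac14\text{ on }G',\qquad|\rho|\le b^\varepsilon\nu(G')/\lambda.\tag{1}$$

A *witness* is a schedule $\sigma$ with $1\le|\sigma|\le b$ and $\nu\{v:x_\sigma(v)\ge\frac12\}\ge\lambda|\sigma|$. We call Find *correct at budget $b$* if, on every chain on $S$, it succeeds whenever a witness exists. Two greedy procedures are built on it.

**Algorithm 1** Sweep$(w,b,\lambda)$

1. Start with the empty schedule. For each scale $\tau$, set $U=S$ and perform step 2.
2. Call Find$((1-1/\tau)P,w|_U,b,\lambda/L)$ until it fails. After each success $(\rho,G')$, append $\rho$ and remove $G'$ from $U$.

**Algorithm 2** Chase$(m,b,\lambda)$

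1. If $|m|\ge\lambda N$, return $\omega$.
2. Otherwise start with $\rho$ empty. Append Sweep$((m\rho)|_S,b,\lambda/(2R))$ to $\rho$, and do this $R$ times. Return $\rho$.

We next group states with similar futures. Let $K_\tau(v,\cdot)$ be the law of $X_{\xi_\tau-1}$ from $v$. Let $d_\tau(u,v)$ be the total variation distance between $K_\tau(u,\cdot)$ and $K_\tau(v,\cdot)$. For each scale, Lemma 5 below constructs a family of subsets of $S$ with small $d_\tau$-diameter, called *clusters*.

A *table* lists at most $L^2Q$ clusters. For each listed cluster $C$ and each $0\le j\le k$, it gives a multiple $t(C,j)$ of $\eta$ in $[0,1]$. The next procedure runs inside Find and uses its $b$, $\lambda$ and table.

**Algorithm 3** Estimate$(m)$

1. Guess $0\le i<I$. Starting with $\rho$ empty, append Chase$(m\rho,\lceil b/Q\rceil,\eta^3\lambda)$ to $\rho$, and do this $i$ times.
2. Let $\psi=$ Chase$(m\rho,\lceil b/J\rceil,\eta^3\lambda)$. Say that $v$ *passes* at scale $\tau$ if $\Pr_v(D_\psi\ge\xi_\tau-1)\ge1-2\eta$.
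3. Let $y_j(v)$ be the largest $t(C,j)$ over listed clusters $C\ni v$ at whose scale $v$ passes, or zero if there are none. Put $y_j(\dagger)=1$. Return $(\rho,\psi,y)$.

**Algorithm 4** Find$(P,\nu,b,\lambda)$

1. If $b\le Q$, search all schedules of length at most $b$. Return a witness $\sigma$ with the set $\{x_\sigma\ge\frac12\}$, or fail if there is none.
2. Let $U=\{v\in S:x_\omega(v)\ge\frac12\}$. If $\nu(U)\ge\lambda N$, return $(\omega,U)$. Otherwise guess a table.
3. Compute $(\rho,\psi,y)=$ Estimate$(\nu|_U)$ and $U'=\{v\in U:\rho y_0(v)\ge0.45\}$. If $\nu(U')<\nu(U)/2$, set $U=U'$ and repeat this step. Allow at most $L$ executions.
4. Set $W=\nu(U')$ and $\mathit{out}=\rho\psi$. From now on, $m$ denotes $\nu|_{U'}$ after running the current $\mathit{out}$.
5. Repeat a guessed number of times, fewer than $\eta^{-3}$: compute $(\rho,\psi,y)=$ Estimate$(m)$, append $\rho$ to $\mathit{out}$, and then guess one of the following moves.
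   - (a) Append $\psi$.
   - (b) Guess $1\le j\le k$ and $\lambda'\in\{W,W/2,\dots,W/4^L\}$. Append Sweep$(w,\lceil b/k\rceil,\lambda')$, where $w(v)=m(v)\,(y_{j-1}(v)-y_j(v))_+$.
6. Return $\mathit{out}$ and $G'=\{v\in U':x_{\mathit{out}}(v)\ge\frac14\}$ if they satisfy (1).

To guess is to try every possibility. A branch is discarded if it exceeds an iteration limit, has $W=0$, or violates (1). Find fails when all branches are discarded.

## 5. APPROXIMATION PROPERTIES

We prove that Find is correct by induction on the budget. We first show what correctness implies for Sweep and Chase. We then analyze the clusters and the estimates, and finally close the induction.

### 5.1 Keeping Up with an Unknown Schedule

Say that $\rho$ *serves $v$ against $\sigma$* if, at every scale, $x^\tau_\sigma(v)\ge\frac12$ implies $x^\tau_\rho(v)\ge\frac14$.

**LEMMA 2.** *Suppose Find is correct at budget $b$. Then Sweep$(w,b,\lambda)$ has length at most $L^2b^\varepsilon|w|/\lambda$. For every $\sigma$ with $|\sigma|\le b$, the states it does not serve against $\sigma$ have $w$-mass at most $\lambda|\sigma|$.*

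PROOF. At each scale the returned sets are disjoint, so (1) bounds the appended length by $Lb^\varepsilon|w|/\lambda$. When Find fails, $\sigma$ is not a witness. The states remaining in $U$ with $x^\tau_\sigma\ge\frac12$ therefore have mass at most $\lambda|\sigma|/L$. Sum over the scales. □

**LEMMA 3.** *Let $|\sigma|\le b_0$, and let $\rho$ contain $R$ disjoint contiguous subwords, called rounds. Consider the event that $D_\rho<D_\sigma$ although each round begins with the token at a state which that round serves against $\sigma$. From any starting state, this event has probability at most $4^{-L}$.*

PROOF. If $v$ occurs in $\sigma$, then $x^1_\sigma(v)=1$. For such $v$, let $h(v)$ be the largest scale with $x^\tau_\sigma(v)\ge\frac12$. If $h(v)=\tau<\tau_{\max}$, then

$$\tfrac12>x^{2\tau}_\sigma(v)\ge(1-e^{-2})\Pr\nolimits_v(D_\sigma\ge4\tau),$$

so $\Pr_v(D_\sigma\ge4\tau)\le3/5$.

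For each $\tau$, cover the times $t$ with $h(X_t)=\tau$ by intervals of $4\tau$ steps, starting each interval at the first uncovered such time. For the next interval to start before $D_\sigma$, the $4\tau$ states of the current one must form a subsequence of $\sigma$. This has conditional probability at most $3/5$, and it is impossible for $\tau=\tau_{\max}$. So, except with probability $L(3/5)^{6L}\le4^{-L}/2$, at most $6L$ intervals of each scale start before $D_\sigma$.

Call a round $\rho'$ *bad* if it starts at a served state $v$ occurring in $\sigma$ and has $D_{\rho'}\le h(v)/8$. Otherwise call it *good*. At such a state, with $\tau=h(v)$,

$$\tfrac14\le x^\tau_{\rho'}(v)\le\Pr\nolimits_v(D_{\rho'}>\tau/8)+\tfrac18 .$$

Thus every round is good with conditional probability at least $1/8$. By a Chernoff bound, at least $250L^2$ rounds are good, except with probability $4^{-L}/2$.

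On the event in the statement, every round starts before step $D_\sigma$ at a served state occurring in $\sigma$. An interval of scale $\tau$ contains the starts of at most 32 good rounds with $h(v)=\tau$. Outside the first exception there are thus at most $192L^2$ good rounds. So the event lies within the two exceptions. □

**LEMMA 4.** *Suppose Find is correct at budget $b$, and let $\rho=$ Chase$(m,b,\lambda)$. Then $|\rho|\le2R^2L^2b^\varepsilon|m|/\lambda$, and*

$$\Pr\nolimits_m(D_\rho<D_\sigma)\le\lambda|\sigma|\qquad\text{whenever }|\sigma|\le b.$$

PROOF. Both claims are immediate if $\rho=\omega$, so assume $|m|<\lambda N$. The length bound follows from Lemma 2. The second claim is trivial for empty $\sigma$. Otherwise, by Lemma 2, the tokens that start some round unserved have mass at most $\lambda|\sigma|/2$. By Lemma 3, the rest contribute at most $4^{-L}|m|\le\lambda/2$. □

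### 5.2 Clusters

Put $\zeta=\eta/(4L)$. The following is the construction of [3].

**LEMMA 5.** *For each scale $\tau$, one can construct in polynomial time at most $n$ clusters of $d_\tau$-diameter at most $\eta$. Every state lies in at most $L$ of them, and every ball of radius $\zeta$ in $S$ is contained in one of them.*

PROOF. Work in phases. A phase starts with the set $U$ of states whose balls have not yet been assigned a cluster. Pick $v\in U$, and let $U_i$ be the states of $U$ within distance $2\zeta i$ of $v$. Take the least $i\ge0$ with $|U_{i+1}|\le2|U_i|$, so that $i\le\log_2n$. Make the union of the $\zeta$-balls around $U_i$ a cluster. Remove $U_{i+1}$ from $U$ and repeat until $U$ is empty.

Each cluster has diameter at most $(4i+2)\zeta\le\eta$. The clusters of one phase are disjoint and account for at least half of the initial $U$. So there are at most $L$ phases. □

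**LEMMA 6.** *Let $\alpha_1\le\beta_1\le\alpha_2\le\beta_2\le\cdots$ be finitely many bounded stopping times. Call $i$ a jump if $d_\tau(X_{\alpha_i},X_{\beta_i})>\zeta$. Given the trajectory up to a finite stopping time $t_0$, the expected number of jumps with $t_0\le\alpha_i<t_0+\tau$ is $O(L/\zeta^2)$.*

PROOF. Clamp all the times to $[t_0,t_0+\tau-1]$. This destroys at most one of the jumps being counted. By the strong Markov property we may take $t_0=0$, and we may assume $\tau>1$. With $p=1-1/\tau$, the law of $X_{\xi_\tau-1}$ given $X_0,\dots,X_t$ is

$$\mu_t=\sum_{s<t}(1-p)p^s\mathbf 1_{X_s}+p^tK_\tau(X_t,\cdot).$$

This is a martingale. For $\alpha\le\beta\le\tau-1$ we have $p^\alpha\ge1/e$ and $p^{\beta-\alpha}\ge1-(\beta-\alpha)/\tau$. Hence

$$\|\mu_\beta-\mu_\alpha\|_{TV}\ge e^{-1}\big(d_\tau(X_\alpha,X_\beta)-(\beta-\alpha)/\tau\big).$$

At most $2/\zeta$ of the intervals are longer than $\zeta\tau/2$. Every other jump moves $\mu$ by at least $\zeta/(2e)$.

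Let $H$ denote entropy. Optional stopping and Pinsker's inequality give

$$E[H(\mu_{\alpha_i})-H(\mu_{\beta_i})]=E\,\mathrm{KL}(\mu_{\beta_i}\|\mu_{\alpha_i})\ge2E\|\mu_{\beta_i}-\mu_{\alpha_i}\|_{TV}^2 .$$

Since $H(\mu_t)$ is a nonnegative supermartingale, the left sides sum to at most $\ln(n+1)\le L$. The bound follows. □

### 5.3 Accuracy of the Estimates

Fix a call to Find with $b>Q$ that has a witness $\sigma$ and does not return at step 2. Assume that Find is correct at all smaller budgets. Put $B=|\sigma|$.

Cut $\sigma$ into *blocks* $\sigma_1,\dots,\sigma_k$ of length at most $\lceil b/k\rceil$, some possibly empty. Put $x_j=x_{\sigma_{j+1}\cdots\sigma_k}$. Then $x_\sigma=x_0\ge\dots\ge x_k=\mathbf 1_\dagger$.

For a cluster $C$, let $\sigma_C$ be the subsequence of $\sigma$ formed by its letters in $C$. By Lemma 5, $\sum_C|\sigma_C|\le L^2B$, where the sum covers all scales. So at most $L^2Q$ clusters have $|\sigma_C|>b/Q$. We follow the branch whose table lists exactly these clusters, with $t(C,j)$ equal to $\max_Cx_j$ rounded down to a multiple of $\eta$.

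Separately, cut $\sigma$ into $J$ *fragments* of length at most $\lceil b/J\rceil$. Let $D^*$ be the maximum of $D_\phi$ over the fragments $\phi$. For $v\in S$, let $s(v)$ be the largest scale $\tau$ such that

$$\Pr\nolimits_v(D^*\ge\xi_\tau-1)\ge1-\eta.$$

Scale 1 always qualifies. The *home* of $v$ is a fixed cluster of scale $s(v)$ that contains the $\zeta$-ball around $v$. Call $v\in S$ *live* if $x_0(v)\ge\eta$.

**LEMMA 7.** *Run any finite sequence of fixed schedules from any state. Call one of them a departure if it starts with the token at a live state and moves the token out of that state's home at some point. The expected number of departures is at most $I\eta^2/2$.*

PROOF. Put $\ell=\lceil\ln(2/\eta)\rceil$ and fix a scale $\tau$. Consider the times at which $X_t$ is live and $s(X_t)=\tau$. Cover them greedily, as in Lemma 3, by intervals of $2\ell\tau$ steps. We first bound the expected number of intervals.

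Call an interval *broken* if its non-terminal states do not form a subsequence of any one fragment. Suppose $\tau<\tau_{\max}$ and the interval starts at $v$. By maximality of $s(v)$,

$$\Pr\nolimits_v(D^*<2\ell\tau)\ge\Pr\nolimits_v(D^*<\xi_{2\tau}-1)-e^{-\ell}\ge\eta/2.$$

So each interval is broken with conditional probability at least $\eta/2$.

Condition on the start of an interval. With probability at least $\eta$, the schedule $\sigma$ finishes the trajectory from there. In that case fewer than $J$ intervals from there on are broken, because each must straddle a boundary between fragments. Let $z=4J/\eta^2$. The expected wait for $J$ successes of probability $\eta/2$ is $2J/\eta$. By Markov's inequality, the probability that $z$ intervals occur with fewer than $J$ of them broken is at most $\eta/2$.

It follows that, with probability at least $\eta/2$, fewer than $z$ further intervals occur. This also holds for $\tau=\tau_{\max}$, since a trajectory finished by $\sigma$ has at most $b$ steps. Applying this to every $z$-th interval bounds the expected number of intervals by $2z/\eta=8J/\eta^3$.

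Now let $\alpha_i$ be the step at which the $i$-th schedule starts. Let $\beta_i$ be the step at which it ends or first leaves the home of $X_{\alpha_i}$, whichever is earlier. Apart from at most one move to $\dagger$, a departure from a state with $s(v)=\tau$ is a jump at scale $\tau$. Apply Lemma 6 to the $2\ell$ parts of each interval, and sum over the scales. The expected number of departures is at most

$$1+L\cdot\frac{8J}{\eta^3}\cdot2\ell\cdot O(L/\zeta^2)=O(L^4\ell J\eta^{-5})\le\frac{J\eta^{-7}}2=\frac{I\eta^2}2.\qquad\square$$

**LEMMA 8.** *For every guess $i$, the output of Estimate$(m)$ satisfies*

$$|\rho|+|\psi|\le\eta^4b^\varepsilon|m|/\lambda,\tag{2}$$

$$y_j\le\psi x_j+3\eta\quad\text{for all }j.\tag{3}$$

*If $m'\le m$ and $|m'|\ge\lambda B/2$, then some guess $i$ also gives*

$$\langle m'\rho,(x_j-y_j)_+\rangle\le3\eta|m'|\quad\text{for all }j.\tag{4}$$

PROOF. We have $4R^2L^2\le1/\eta$. So Lemma 4 bounds the total length by $\eta^{-4}(IQ^{-\varepsilon}+J^{-\varepsilon})b^\varepsilon|m|/\lambda$. Both terms in parentheses equal $\eta^9$, which proves (2).

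For (3), suppose that $v$ passes at scale $\tau$ and shares a cluster of that scale with $u$. Then

$$x_j(u)\le E_ux_j(X_{\xi_\tau-1})\le E_vx_j(X_{\xi_\tau-1})+\eta\le E_vx_j(X_{\min(\xi_\tau-1,D_\psi)})+3\eta\le\psi x_j(v)+3\eta .$$

The outer inequalities use the submartingale property. The inner ones use the diameter bound and the definition of passing. Maximizing over $u$ proves (3).

For (4), consider $I$ successive calls to Chase as in step 1. Let $a_i$ be the mass originating from $m'$ that, after $i$ calls, is at a live state with an unlisted home.

From a live state with home $C$, the schedule $\sigma_C$ carries the token out of $C$ with probability at least $\eta$. If $C$ is unlisted, then $|\sigma_C|\le b/Q$. By Lemma 4 and a union bound, the next call falls behind some unlisted $\sigma_C$ on mass at most $\eta^3\lambda L^2B\le\eta^2|m'|/2$. That call is therefore a departure for mass at least $\eta a_i-\eta^2|m'|/2$. Summing over $i$ and using Lemma 7 gives $\sum_{i<I}a_i\le I\eta|m'|$. Choose $i$ with $a_i\le\eta|m'|$.

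If $v$ does not pass at scale $s(v)$, then $\Pr_v(D_\psi<D^*)>\eta$. By Lemma 4, summed over the fragments, such states carry mass at most $\eta^2\lambda B\le\eta|m'|$ under $m\rho$, and hence under $m'\rho$.

Every remaining state of $S$ either is not live, or has a listed home at whose scale it passes. In both cases $x_j-y_j\le\eta$. The three contributions add up to (4). □

### 5.4 Approximation Guarantee

We continue with the same call and witness.

**LEMMA 9.** *On some branch, step 4 is reached with $W\ge\lambda B/2$ and $\langle m,x_0\rangle\ge0.44W$.*

PROOF. Let $G=\{v\in S:x_0(v)\ge\frac12\}$. Initially $G\subseteq U$ and $\nu(G)\ge\lambda B$. In each execution of step 3, choose the guess given by Lemma 8 for $m'=\nu|_{G\cap U}$.

A state of $G$ that is removed has $\rho x_0\ge\frac12$ and $\rho y_0<0.45$. By (4), the removed states make up at most a $60\eta$ fraction of $\nu(G\cap U)$. Since $60\eta L\le\frac12$, this mass stays at least $\lambda B/2\ge\lambda/2$ through $L$ executions.

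Meanwhile $\nu(U)$ starts below $\lambda N$ and halves at each repetition. So step 3 ends within $L$ executions, with $W\ge\lambda B/2$. By (3), $\rho\psi x_0\ge0.45-3\eta\ge0.44$ on $U'$. □

**LEMMA 10.** *Find is correct at every budget $b\le b_0$.*

PROOF. Steps 1 and 2 return outputs satisfying (1). By induction it suffices to treat the call fixed in Section 5.3. We continue the branch of Lemma 9 through step 5.

*Obtaining accurate estimates.* In each call to Estimate, use the guess given by Lemma 8 for $m'=m$. After $\rho$ is appended, (3) and (4) give

$$\langle m,|x_j-y_j|\rangle=2\langle m,(x_j-y_j)_+\rangle+\langle m,y_j-x_j\rangle\le9\eta W+\langle m\psi-m,x_j\rangle.$$

If the last term exceeds $\eta W$ for some $j$, choose move (a). Each $\langle m,x_j\rangle$ is nondecreasing and at most $W$, so this happens at most $(k+1)/\eta$ times in all. Otherwise choose move (b). Every sweep is thus made at a moment when

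$$\langle m,|x_j-y_j|\rangle\le10\eta W\quad\text{for all }j.\tag{5}$$

*Imitating one block.* The sweeps are organized in stages $j=1,\dots,k$. The *shortfall* of stage $j$ is the value of $\langle m,x_{j-1}\rangle$ at the start of the stage minus the current value of $\langle m,x_j\rangle$. It never increases, and it is at most

$$\Delta=\langle m,x_{j-1}-x_j\rangle.$$

While the shortfall exceeds $W/(10k)$, we run an *epoch*. Let $\Delta_0>W/(10k)$ be the value of $\Delta$ at its start. In particular $\sigma_j$ is nonempty. The epoch consists of $R$ sweeps with index $j$ and

$$\frac{\Delta_0}{16R|\sigma_j|}<\lambda'\le\frac{\Delta_0}{8R|\sigma_j|}.$$

Such a $\lambda'$ is available because $160kR\le b\le2^L$. If $\Delta>2\Delta_0$ just before a sweep, we restart the epoch at that moment with the new value as $\Delta_0$. Since $\Delta\le W$, there are at most $L$ consecutive restarts.

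We claim that a completed epoch raises $\langle m,x_j\rangle$ by at least $\Delta_0/2$. Call a token *settled* if $\sigma_{j+1}\cdots\sigma_k$ finishes its remaining trajectory. Call it *pending* if it is not settled but $\sigma_j\cdots\sigma_k$ finishes its remaining trajectory. The settled mass is $\langle m,x_j\rangle$, and the pending mass at $v$ is $m(v)(x_{j-1}(v)-x_j(v))$. A settled token stays settled. A pending token stays pending until it settles, and it has settled once it has gone as far as $\sigma_j$ would take it.

By (5), the weights $w$ differ from the pending masses by at most $20\eta W\le\Delta_0/(10R)$ in total. By Lemma 2, the pending mass that a sweep does not serve against $\sigma_j$ is at most

$$\lambda'|\sigma_j|+20\eta W\le\frac{\Delta_0}{4R}.$$

Apply Lemma 3 to $\sigma_j$, with the sweeps as rounds. The mass that is pending throughout the epoch is at most $\Delta_0/4+4^{-L}W\le\Delta_0/2$. This proves the claim.

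Each completed epoch therefore at least halves a positive shortfall, and the stage ends after at most $L$ completed epochs. It uses at most $2L^2R$ sweeps. Over all stages, step 5 runs at most $(k+1)/\eta+2kL^2R<\eta^{-3}$ times, as permitted.

*The output.* After stage $k$, the finished mass is

$$\langle m,x_k\rangle\ge0.44W-k\cdot\frac{W}{10k}=0.34W.$$

It is also at most $\nu(G')+W/4$, so $\nu(G')\ge W/12$.

Every sweep in stage $j$ has $|w|\le3\Delta_0$. By Lemma 2 its length is at most $96L^2R(b/k)^\varepsilon|\sigma_j|$. Using $B\le2W/\lambda$ and $k^\varepsilon=C_0L^8$, the sweeps have total length at most

$$192L^4R^2(b/k)^\varepsilon B\le\frac{b^\varepsilon W}{24\lambda}.$$

The rest of the output comes from at most $\eta^{-3}$ calls to Estimate, each on mass at most $2W$. By (2) these contribute at most $2\eta b^\varepsilon W/\lambda$. The total is at most $b^\varepsilon W/(12\lambda)$, so (1) holds. □

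**THEOREM 1.** *Given a chain, a starting distribution $m$, a budget $b$ and $\delta>0$, the schedule $\rho=$ Chase$(m,b,\delta/b)$ has length $O(b^{1+\varepsilon}\log^6(2nb)/\delta)$. For every schedule $\sigma$ of length at most $b$, it satisfies $\Pr_m(D_\rho<D_\sigma)\le\delta$.*

PROOF. Take $b_0=b$ and apply Lemmas 4 and 10. □

**THEOREM 2.** *For every fixed $\varepsilon>0$ and every chain with $T<\infty$, one can construct, without knowing $T$, a schedule $\rho$ of length $O(T^{1+\varepsilon})$ with $x_\rho\ge\frac12$ everywhere.*

PROOF. Try $b=1,2,4,\dots$ in turn. For each $b$, put unit mass on every state. Apply Theorem 1 with $\delta=\frac14$ to the normalized unfinished mass, and do this $\lceil4\ln(2n)\rceil$ times or until none remains. Stop at the first $b$ for which the concatenation has $x_\rho\ge\frac12$.

Once $b\ge T$, each application finishes at least a quarter of the remaining mass, so at most $\frac12$ remains at the end. We therefore stop with $b<2T$. As $n\le T$, the length is $O(T^{1+\varepsilon}\log^7(2T))$. Running with a smaller $\varepsilon$ removes the logarithm. □

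**THEOREM 3.** *Fix $\varepsilon>0$. For every MDP with positive rewards and a unique optimal policy, and every $0<\delta\le cV_{\min}/2$, one can construct an order of*

$$O\big(\mathrm{OPT}(\delta)^{1+\varepsilon}\log(V_{\max}/\delta)\big)$$

*backups after which $\|V^*-V\|_\infty\le\delta$.*

PROOF. Compute $\pi^*$ and $V^*$ by linear programming, and form the associated chain. By the lower bound in Lemma 1, any order that reaches precision $\delta$ has $x_\sigma\ge\frac12$. Hence $T\le\mathrm{OPT}(\delta)$.

Repeat the schedule of Theorem 2 a total of $\lceil\log_2(V_{\max}/\delta)\rceil$ times. The probability of not finishing is then at most $\delta/V_{\max}$ from every state. The upper bound in Lemma 1 completes the proof. □

## 6. COMPLEXITY

### 6.1 Running Time

**THEOREM 4.** *For fixed $\varepsilon$ and rational input, the constructions of Theorems 2 and 3 take deterministic time $\exp(L^{O(1/\varepsilon^3)})$ times a polynomial in the input size, where $L=O(\log 2T)$.*

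PROOF. The parameters $k$, $1/\eta$, $J$, $I$ and $Q$ are all $L^{O(1/\varepsilon^3)}$. The guesses of one call to Find, including the table, take $L^{O(1/\varepsilon^3)}$ bits. So does a schedule in the search of step 1.

Each branch makes $nL^{O(1/\varepsilon^3)}$ recursive calls. These at least halve the budget, so the recursion has depth at most $L$. Every schedule returned by Find has length at most $bN$.

The remaining work consists of evaluating schedules, solving linear systems for $K_\tau$, and constructing clusters. It is done exactly. Bit lengths grow by a factor of at most $2^{O(L)}L^{O(1/\varepsilon^3)}$ per level of recursion. Multiplying these bounds gives the claim. □

### 6.2 Hardness of Closer Approximation

We use the following consequence of the PCP theorem [1] and the standard reduction from 3SAT to vertex cover. There are constants $c_1<c_2$ for which it is NP-hard to decide whether a graph with $q$ vertices, none isolated, has minimum vertex cover size $\kappa\le c_1q$ or $\kappa\ge c_2q$. Fix a small constant $\theta$ with $1/\theta$ an integer. We may assume that $q$ is large in terms of $\theta$.

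A *gadget* is a chain with an entry distribution. It is *$(F,p)$-fast* if some schedule of length at most $F$ finishes from every state with probability at least $1-p$. It is *$(\Lambda,p)$-slow* if every schedule shorter than $\Lambda$ finishes from the entry distribution with probability at most $p$. We may always round $\Lambda$ up to an integer.

We join copies of a gadget by redirecting their terminal transitions to the entry distributions of other copies. A traversal of a copy is *long* if the next $\Lambda-1$ letters belonging to that copy do not complete it. In a $(\Lambda,p)$-slow copy, each traversal is long with conditional probability at least $1-p$.

The first construction lowers the error while almost preserving the ratio of the two lengths. Put

$$M=q^{16/\theta},\qquad a=\left\lceil\frac{\ln(Mq^8)}{\ln(2/(1+\theta))}\right\rceil,\qquad a'=\left\lfloor\frac{(1-\theta)\ln M}{\ln(2/(1-\theta))}\right\rfloor,$$

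so that $a/a'=1+O(\theta)$. Place $M$ copies of a gadget in series. On completing a copy, the token re-enters it with probability $\frac12$ and otherwise moves on.

**LEMMA 11.** *This construction turns an $(F,\theta)$-fast gadget into an $(MaF,q^{-8})$-fast one. It turns a $(\Lambda,\theta)$-slow gadget into a $((1-\theta)Ma'\Lambda,q^{-8})$-slow one.*

PROOF. Run the fast schedule $a$ times in each copy in turn. Each run moves a token in that copy onward with probability at least $(1-\theta)/2$. The total failure probability is at most $M((1+\theta)/2)^a\le q^{-8}$.

A schedule shorter than $(1-\theta)Ma'\Lambda$ gives fewer than $a'\Lambda$ letters to at least $\theta M$ copies. Such a copy cannot complete $a'$ long traversals. It therefore keeps an arriving token with conditional probability at least $((1-\theta)/2)^{a'}\ge M^{\theta-1}$. The finishing probability is at most $\exp(-\theta M^\theta)\le q^{-8}$. □

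The second construction encodes the graph. It has $q^7$ layers in series, each holding one copy of a gadget for every vertex. The token enters a layer at a uniformly random vertex. On completing a copy, it moves with probability $q^{-4}$ to a uniformly random neighbor in the same layer. Otherwise it leaves the layer.

**LEMMA 12.** *This construction turns an $(F,q^{-8})$-fast gadget into a $(q^7(q+\kappa)F,\theta)$-fast one. It turns a $(\Lambda,q^{-8})$-slow gadget into a $((1-\theta)q^7(q+\kappa)\Lambda,\theta)$-slow one.*

PROOF. In each layer, run the fast schedules of a minimum cover, then of the other vertices, then of the cover again. This sequence contains every edge in both directions. The token visits more than two copies in a layer with probability at most $q^{-8}$. So a layer fails with probability at most $3q^{-8}$, and the total failure probability is at most $3/q\le\theta$.

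For slowness, mark every $\Lambda$-th letter of each copy. Every completed long traversal spans a marked letter of its copy. Suppose the marks of a layer contain every edge, in both directions, as a subsequence. Then every vertex is marked, and the vertices marked just once form an independent set. The layer thus has at least $q+\kappa$ marks.

A schedule shorter than the stated bound therefore leaves at least $\theta q^7$ layers whose marks miss some directed edge $(u,v)$. A token cannot complete a long traversal of $u$ and then one of $v$ in such a layer. So the layer keeps an arriving token with conditional probability at least $q^{-6}(1-q^{-8})^2\ge q^{-6}/2$. The finishing probability is at most $e^{-\theta q/2}\le\theta$. □

**THEOREM 5.** *Let $0<\beta<1$. Suppose an algorithm always finds a schedule with $x_\rho\ge\frac12$ and length at most $T\cdot2^{(\log T)^\beta}$, in time quasi-polynomial in $T$ and the input size. Then NP has deterministic quasi-polynomial algorithms. The same holds for backup orders in discounted one-action MDPs with positive rewards, with $\mathrm{OPT}(\frac12)$ in place of $T$.*

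PROOF. A single state that terminates at once is $(1,\theta)$-fast and $(1,\theta)$-slow. Apply the two constructions alternately, $t$ times each. The resulting chain has $q^{O(t)}$ states and $T\le q^{O(t)}$. By Lemmas 11 and 12,

$$\kappa\le c_1q\implies T\le\big(Maq^8(1+c_1)\big)^t,$$

$$\kappa\ge c_2q\implies T\ge\big((1-\theta)^2Ma'q^8(1+c_2)\big)^t=:\Lambda_t.$$

For small enough $\theta$, these bounds differ by a factor $2^{\Omega(t)}$. Take $t=\lceil\log q\rceil^d$ for an integer $d>\beta/(1-\beta)$. Then $(\log T)^\beta=o(t)$, so the length of the algorithm's output separates the two cases. The whole computation takes time quasi-polynomial in $q$.

To obtain an MDP, keep the transitions $P$, set $\gamma=1-1/(4\Lambda_t)$, and give state $s$ the reward $1-\gamma\sum_{u\in S}P(s,u)>0$. Then $V^*=1$ on $S$, and Lemma 1 gives $\mathrm{OPT}(\frac12)=T(\gamma P)$. Discounting only raises finishing probabilities. For schedules shorter than $\Lambda_t$, it raises them by at most $\frac14$. With $\theta<\frac14$, both bounds persist. □

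## 7. ANALYSIS

The savings of the algorithm have two sources. First, the overhead $b^\varepsilon$ shrinks with the budget. Passing to blocks gains a factor $k^\varepsilon$, which pays for all the logarithmic losses. Fragments and unlisted clusters have much smaller budgets still, so they can be imitated many times over. Second, after that extra work, the values $x_j$ at the token's likely positions can be read from a short table. Only the coordination of the listed clusters has to be guessed.

The lower bound shows why some overhead is unavoidable. Nested loops multiply their costs, so a small loss in ordering each level compounds across the levels. This difficulty is present with a single action, and knowing the optimal policy does not remove it.

The results have three limits.

- Finding the order takes far longer than solving the MDP by linear programming. We do not know whether Theorem 2 can be achieved in polynomial time.
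- Theorem 3 assumes a unique optimal policy and a sufficiently fine precision. Otherwise the best order may favor a policy because it is cheap to evaluate, and we do not approximate that choice.
- The factor $\log(V_{\max}/\delta)$ can be wasteful at extremely fine precision, so we make no claim about the optimal asymptotic rate.

## 8. CONCLUSION

We have shown that the best order of backups for evaluating a policy can be approximated to within a factor $O(T^\varepsilon)$ in quasi-polynomial time, whatever the transition structure. A corresponding bound holds for solving an MDP with a unique optimal policy. Under a standard assumption, a factor of $2^{(\log T)^\beta}$ is out of reach for every $\beta<1$. The main remaining question is whether an ordering rule cheap enough to use in practice can have any guarantee of the form $T^{2-\Omega(1)}$.
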